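# Decoding Caterpillar GNNs: Small Computational Graphs with Doubly Exponential Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Caterpillar GNN replaces its input graph by a short sequence of reduced matrices, called graph-level aggregation. We ask which sequences arise from graphs, and how large those graphs must be. At every positive height, deciding whether an input exists is NP-complete for one layer and EXPTIME-complete from two layers on. The smallest input can be doubly exponential in the description of the matrices, and a doubly exponential input always suffices. The lower bounds hide an exponentially long computation in a graph: colored walks on four vertices verify it, while colored walk densities of every length reveal nothing about it. As a further consequence, reconstructing a graph from homomorphism counts is NEXP-complete already for uncolored caterpillars of diameter at most five.

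## 1 Introduction

Learning on graphs often starts by replacing a graph with a smaller object that keeps what the model can see. To generate such objects, or to reason about all inputs of a model, one must know which of them come from graphs.

For message passing this is easy. The relevant object is the quotient by an equitable partition, given by class frequencies and neighbor counts. A candidate quotient comes from a graph exactly when its edge counts are symmetric, and then a graph of singly exponential order suffices (Lemma A.1; cf. Otto, 1997).

Černý (2025) introduced a less expressive object, *graph-level aggregation* (GLA). It colors the vertices by $h$ rounds of color refinement and projects the adjacency and identity matrices onto spaces spanned by colored walks. The resulting matrices form the computational graph of a Caterpillar GNN, and their expressivity is governed by caterpillars of height $h$. We study the opposite direction: *which computational graphs have an input, and how large must that input be?* Table 1 gives the answer.

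| Data | Existence of an input | Order of the smallest input |
|---|---|---|
| Equitable quotient | P | at most exponential |
| GLA, one layer | NP-complete | at most exponential |
| GLA, two or more layers | EXPTIME-complete | up to doubly exponential |

*Table 1: The last two rows are proved here, for every height $h\ge1$.*

Since $\mathrm P\ne\mathrm{EXPTIME}$, valid computational graphs have no polynomial-time test, unconditionally. We make three contributions.

1. We encode succinct tile systems in graphs whose walk densities certify that the tiles fit together, yet do not depend on which tiles are used (Section 3).
2. We prove the bounds of Table 1 (Theorems 4.1 and 4.2). The same hardness arises when one asks what the computational graph of an explicitly given graph determines (Theorem 4.3).
3. We show that homomorphism reconstruction, proved NEXP-complete for general patterns by Gervens et al. (2026), is NEXP-complete for caterpillars of diameter at most five (Theorem 4.4).

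## 2 Preliminaries

Graphs are finite, simple and nonempty. A graph $G=(V,E)$ has order $n$ and adjacency matrix $A$. Numbers are written in binary. The height $h\ge1$, the number of layers $L$ and the table length $t$ are constants in all complexity bounds.

**Colors.** Color refinement is given by $\chi^{(0)}(v)=1$ and
$$\chi^{(r+1)}(v)=\big(\chi^{(r)}(v),\{\!\{\chi^{(r)}(u)\mid uv\in E\}\!\}\big).$$
A *color of height $r$* is any nested expression of the shape of $\chi^{(r)}(v)$, whether or not a graph attains it. Unless stated otherwise, colors have height $h$, and they are ordered by their encodings. Taking first components repeatedly truncates a color $a$ to a color $a|_r$ of height $r$. In particular, $a|_1$ specifies a degree.

**Colored walks.** Let $P_a$ project onto the vertices of color $a$, and let $\lambda$ be the empty word. Define
$$b_\lambda=\mathbf 1,\qquad b_a=P_a\mathbf 1,\qquad b_{wa}=P_aAb_w\quad(w\ne\lambda).\tag{1}$$
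Then $b_w[v]$ counts the walks with color sequence $w$ that end in $v$. The *density* of $w$ is $\rho_G(w)=\mathbf 1^\top b_w/n$. The length of a walk is its number of vertices.

**Reduced matrices.** Put $S_0=\{\lambda\}$. To obtain $S_{r+1}$, scan the words $wa$ with $w\in S_r$ lexicographically, and keep a word if its vector is independent of those already kept. By (1), the matrix $B_r=(b_w)_{w\in S_r}$ is a basis of the span of all $b_w$ with $|w|=r$. We call $|S_r|$ the *width* of layer $r$. The reduced matrices of Černý (2025) are
$$C_r^M=(B_r^\top B_r)^{-1}B_r^\top MB_{r+1},\qquad M\in\{A,I\}.$$
An $L$-layer Caterpillar GNN runs on the *computational graph* $\mathcal R_L(G)=(C_r^A,C_r^I)_{r=0}^L$, whose rows and columns are indexed by words. Černý's invariant $\mathcal I_{\mathrm R}$ keeps $n$ layers and thereby records $n$. A network of fixed depth does not receive this number.

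**Decoding problems.** The problem $\mathrm{Decode}(h,L)$ asks whether given word-indexed rational matrices equal $\mathcal R_L(G)$ for some $G$.

A *table of length $t$* assigns a rational $\rho(w)$ to each word of length $1,\dots,t$ over a finite set $\Sigma$ of colors, and zero to words using other colors. The problem $\mathrm{Walks}(h,t)$ asks whether a given table agrees with some $\rho_G$. In both problems we call such a graph $G$ a *preimage*.

## 3 Constructing Hard Computational Graphs

A reduction must write down every walk density of a graph containing a solution, without knowing the solution. Part I shows that densities are all it must write down. Part II masks a solution so that any two small pieces of it have a known joint distribution. Part III turns masked solutions into graphs. The proofs are in Appendices A and B.

### 3.1 Part I: Layers and Walks

**Lemma 3.1.** *For $L\ge1$, the matrices $\mathcal R_L(G)$ and the table of length $2L+1$ of $G$ can be computed from each other in polynomial time. Hence $\mathrm{Decode}(h,L)$ and $\mathrm{Walks}(h,2L+1)$ reduce to each other in polynomial time, preserving the set of preimages.*

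> One layer sees walks on three vertices. Two layers see walks on five, so they can compare the neighborhoods of adjacent vertices.

### 3.2 Part II: Masked Tiles

The four *sides* are the nonzero elements of $\mathbb Z_5$: east is $1$, west is $-1$, north is $2$ and south is $-2$.

A *tile system* $\mathcal T$ consists of a set $Y$ of variables, four disjoint nonempty tuples $Y_p$ of equally many variables, and equations
$$yy'+y''+1=0\tag{2}$$
over $\mathbb F_2$. The variables in one equation may coincide. The size $|\mathcal T|$ counts variables and equations. A *tile* is a solution $\omega$, and its *label* on side $p$ is $\omega|_{Y_p}$.

Equation (2) is a NAND gate, and $zo+o+1=0$ forces $o=1$ and $z=0$. So a circuit on four labels yields a tile system whose tiles correspond bijectively to the accepted quadruples.

An *arrangement* is a finite nonempty set $X$ with tiles $(\omega_x)_{x\in X}$ and permutations $\sigma_p$ of $X$ such that
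$$\sigma_{-p}=\sigma_p^{-1},\qquad \omega_x|_{Y_p}=\omega_{\sigma_px}|_{Y_{-p}}.$$
The permutations need not commute. Thus a nonempty multiset of tiles can be arranged exactly when opposite sides carry equal multisets of labels.

**Wires and windows.** Replace each variable $y$ by a sum of five *shares* $y_1+\dots+y_5$. Equation (2) expands into $25+5+1=31$ formal *terms*, each involving at most two shares. Introduce a *flow bit* for every unordered pair of terms of the same equation. Shares and flow bits are called *wires*.

A *window* $i$ is a set of wires with a set $\Gamma_i$ of permitted assignments, its *views*. There are two kinds.

- Any two distinct shares form a window, and all four assignments are views.
- The shares of a term and its 30 flow bits form a window. An assignment is a view if the flow bits sum to the value of the term.

A *transcript* is an assignment to all wires that gives a view on every window. Adding the 31 conditions of an equation cancels its flow bits. Hence summing shares *decodes* every transcript to a tile.

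Call the first four shares of each variable *free*, and likewise the flow bits between nonconstant terms. Given a tile $\omega$, every assignment to the free wires extends to exactly one transcript decoding to $\omega$. Indeed, the fifth shares are forced, each nonconstant term forces its last flow bit, and the condition at the constant term follows from (2).

**Seeds.** Split the free wires into five blocks. Block $p\ne0$ holds the free shares of $Y_p$, and block $0$ holds the rest. Let $\mathbb F$ be the smallest field of characteristic two with at least as many elements as there are free wires. Within each block, assign distinct points of $\mathbb F$ to the wires, in the same way for all four sides.

Let $\Omega$ be the set of polynomials over $\mathbb F$ of degree below $900$. Its size $q$ satisfies $2^{900}\le q\le|\mathcal T|^{O(1)}$. A *seed* is a tuple $s\in\Omega^{\mathbb Z_5}$. It gives each wire of block $p$ the first bit of the value of $s_p$ at its point. Write $\theta(\omega,s)$ for the resulting transcript of $\omega$.

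**Lemma 3.2.** *Let $\omega$ be a tile, let $s$ be a uniform seed, and put $\theta=\theta(\omega,s)$.*

*(a) For any windows $i,i'$, the pair $(\theta|_i,\theta|_{i'})$ is uniform on the pairs of views that agree on common wires.*

*(b) For any side $p$ and window $i$, conditionally on $s_p$, the view $\theta|_i$ is uniform on the views that agree with the shares of $Y_p$.*

> Comparing windows two at a time verifies a tile. The distribution of two windows is the same for every tile.

### 3.3 Part III: The Encoding Graph

Given an arrangement $X$, build a graph $G(X)$ in three steps.

1. **Cores.** Take a vertex $(x,j,s)$ for every $x\in X$, *type* $j\in\mathbb Z_5$ and seed $s$. Its transcript is $\theta(\omega_x,s)$. The $q^5$ cores with given $(x,j)$ form a *cloud*. For each side $p$, join $(x,j,s)$ to $(\sigma_px,j+p,s')$ whenever $s_p=s'_{-p}$.
2. **Hubs.** For each cloud, window $i$ and view $\gamma\in\Gamma_i$, add a path $u_0\dots u_{h-1}$. Join its *hub* $u_0$ to the cores of the cloud whose view on $i$ is $\gamma$.
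3. **Marks.** Fix distinct integers $D_j$ and $D_{j,i,\gamma}$ of polynomial magnitude, all larger than $5q^5$ plus the number of windows. Attach leaves, denoted $u_h$, to $u_{h-1}$ until its degree is $D_{j,i,\gamma}$. To each cloud add *fillers*, adjacent to the whole cloud, until its cores have degree $D_j$.

A core has $q^4$ neighbors among the cores of each other type. Across an edge of side $p$, the shares of $Y_p$ at one end equal the shares of $Y_{-p}$ at the other. The marks that spell out the transcript of a core lie at distance $h$ from it, one step beyond the degrees its color records.

**Theorem 3.3.** *From $\mathcal T$ one can compute in polynomial time an integer $n_0\le|\mathcal T|^{O(1)}$ and a weighted automaton whose series $\rho_{\mathcal T}$ has the following properties.*

*(i) For every arrangement $X$, the graph $G(X)$ has order $n_0|X|$ and satisfies $\rho_{G(X)}=\rho_{\mathcal T}$ on all words. Its maximum degree and all its layer widths are at most $|\mathcal T|^{O(1)}$.*

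*(ii) If $\rho_H=\rho_{\mathcal T}$ on words of length at most four, then some set of vertices of $H$ carries an arrangement. The tile at each of these vertices is determined by its color of height $h+1$.*

*(iii) If $\rho_H=\rho_{\mathcal T}$ on words of length at most three for some graph $H$, then $\mathcal T$ has a tile.*

> All arrangements of a tile system share one narrow computational graph. It can be written down without knowing whether any arrangement exists.

## 4 Characterizing the Cost of Decoding

### 4.1 Smallest Inputs Are Doubly Exponential

**Theorem 4.1.** *Let $h\ge1$ and $L\ge1$.*

*(a) If an $L$-layer computational graph of $\ell$ bits has a preimage, then it has one of order at most $2^{2^{\ell^{O(1)}}}$. For $L=1$, order $2^{\ell^{O(1)}}$ suffices.*

*(b) For every $k\ge2$ there is a graph $G_k$ whose maximum degree and layer widths are $k^{O(1)}$, and for which $\mathcal R_L(G_k)$ has $k^{O(1)}$ bits, with the following property. Every $H$ with $\mathcal R_2(H)=\mathcal R_2(G_k)$ has at least $2^{2^k}$ vertices and at least $2^k$ colors of height $h+1$.*

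*(Proof in Appendices A and C.)* The last assertion means that raising the height by one widens the first layer exponentially, for every input with this computational graph.

### 4.2 Two Layers Are as Hard as Exponential Time

**Theorem 4.2.** *Let $h\ge1$. The problem $\mathrm{Walks}(h,t)$ is in P for $t\le2$, NP-complete for $t=3$, and EXPTIME-complete for $t\ge4$. Consequently, $\mathrm{Decode}(h,L)$ is NP-complete for $L=1$ and EXPTIME-complete for $L\ge2$.*

*(Proof in Appendices A and C.)* The upper bounds use linear programs over neighborhood types. The exponential lower bound arranges tiles into a computation table.

The difficulty remains when the matrices come from a small graph that is handed to us.

**Theorem 4.3.** *Let $h\ge1$ and $L\ge2$. Given the adjacency matrix of a graph $G$ and a color $a^*$ of height $h+1$, it is EXPTIME-complete to decide whether some $H$ with $\mathcal R_L(H)=\mathcal R_L(G)$ has a vertex of color $a^*$. There are instances of size $k^{O(1)}$ for which such an $H$ exists, but none has fewer than $2^{2^k}$ vertices.*

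*(Proof in Appendices A and C.)*

### 4.3 Caterpillars Are as Hard to Reconstruct From as All Graphs

In *homomorphism reconstruction*, one is given graphs $F_i$ and binary integers $m_i$, and asks whether some $H$ has $\hom(F_i,H)=m_i$ for all $i$.

**Theorem 4.4.** *If the order of the preimage is also prescribed, in binary, then $\mathrm{Walks}(h,t)$ for $t\ge4$ and $\mathrm{Decode}(h,L)$ for $L\ge2$ are NEXP-complete. Homomorphism reconstruction is NEXP-complete when every $F_i$ is an uncolored caterpillar of height at most one and diameter at most five.*

*(Proof in Appendix C.)*

## 5 Related Work

GLA and its correspondence with caterpillars are due to Černý (2025). The Gram-matrix identities behind Lemma 3.1 also appear in his canonization of involution automata (Černý, 2026). Lu and Li (2026) and Lu (2026) study which graphs caterpillar counts identify. Lu also raises the problem of recovering a random graph from its counts, where a preimage of known order is promised.

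Homomorphism reconstruction was first studied systematically by Böker et al. (2024). They proved membership in NEXP, and NP-hardness for certain labeled trees. Gervens et al. (2026) proved NEXP-hardness, using Kneser graph gadgets to remove colors from the patterns. We know of no earlier bound beyond NP-hardness for trees. Our use of a vanishing variance to force neighbor counts is the device of their Lemma 6.

Among degree statistics, joint degree matrices can be realized efficiently (Stanton and Pinar, 2012), while some richer statistics are NP-hard to realize (Devanny et al., 2016; Erdős and Miklós, 2016). Our case $t=3$ is close to membership in the correlation polytope (Pitowsky, 1991).

Linear systems over neighborhood types, doubly exponential finite models and EXPTIME-completeness are familiar from two-variable logics with counting (Grädel et al., 1997; Pratt-Hartmann, 2007). A formula can leave the frequencies of its predicates unspecified. A computational graph cannot, which is why we need masking.

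Arrangements are periodic configurations on a free group (Piantadosi, 2008). The masking combines the idea of private circuits (Ishai et al., 2003), parity constraints on graphs (Tseitin, 1968) and small sample spaces (Joffe, 1974). The support reduction in Appendix A follows Eisenbrand and Shmonin (2006).

## 6 Conclusion

Graph-level aggregation is computed in polynomial time and is less expressive than message passing. Nevertheless, recognizing its outputs is complete for exponential time, and a narrow computational graph may have only doubly exponential inputs. The transition happens at walks on four vertices.

The results concern exact equality in the worst case, and the polynomial bounding our degrees has a large exponent. We leave open the case of height zero, and the case of bounded degree with a growing number of layers.

## References

- J. Böker, L. Härtel, N. Runde, T. Seppelt, C. Standke (2024). The complexity of homomorphism reconstructibility. *STACS*.
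- M. Černý (2025). Caterpillar GNN: Replacing message passing with graph-level aggregation. arXiv:2506.06784.
- M. Černý (2026). On numbers of simplicial walks and equivalent canonizations for graph recognition. arXiv:2601.09506.
- W. Devanny, D. Eppstein, B. Tillman (2016). The computational hardness of dK-series. *NetSci*.
- F. Eisenbrand, G. Shmonin (2006). Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34.
- P. L. Erdős, I. Miklós (2016). Not all simple looking degree sequence problems are easy. arXiv:1606.00730.
- T. Gervens, M. Grohe, L. Härtel, P. da Silva Fonseca (2026). The complexity of homomorphism reconstruction revisited. arXiv:2602.12780.
- E. Grädel, M. Otto, E. Rosen (1997). Two-variable logic with counting is decidable. *LICS*.
- Y. Ishai, A. Sahai, D. Wagner (2003). Private circuits: Securing hardware against probing attacks. *CRYPTO*.
- A. Joffe (1974). On a set of almost deterministic k-independent random variables. *Ann. Probab.* 2.
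- Z. Lu (2026). Integral saturation of adjacency-degree lattices. arXiv:2611.01838.
- Z. Lu, P. Li (2026). Adjacency-degree algebras and spectral determination of graphs. arXiv:2607.21494.
- M. Otto (1997). Canonization for two variables and puzzles on the square. *Ann. Pure Appl. Logic* 85.
- C. Papadimitriou, M. Yannakakis (1986). A note on succinct representations of graphs. *Inform. Control* 71.
- S. Piantadosi (2008). Symbolic dynamics on free groups. *Discrete Contin. Dyn. Syst.* 20.
- I. Pitowsky (1991). Correlation polytopes: Their geometry and complexity. *Math. Program.* 50.
- I. Pratt-Hartmann (2007). Complexity of the guarded two-variable fragment with counting quantifiers. *J. Logic Comput.* 17.
- I. Stanton, A. Pinar (2012). Constructing and sampling graphs with a prescribed joint degree distribution. *ACM J. Exp. Algorithmics* 17.
- G. S. Tseitin (1968). On the complexity of derivation in propositional calculus. *Zap. Nauchn. Sem. LOMI* 8.

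## Appendix A. Walk Tables

### A.1 Reduced Matrices and Densities

*Proof of Lemma 3.1.* Write $\bar v$ for the reversal of a word $v$. Joining two walks at a vertex or by an edge gives
$$\tfrac1n\langle b_{ua},b_{va'}\rangle=\delta_{aa'}\,\rho_G(ua\bar v),\qquad \tfrac1n\langle b_u,Ab_v\rangle=\rho_G(u\bar v),\tag{3}$$
where $u,v\ne\lambda$ in the second identity. Also $b_\lambda=\sum_ab_a$.

So the table gives the normalized Gram matrix of the words of each length $r\le L+1$, and therefore $S_r$. It also gives $\frac1nB_r^\top MB_{r+1}$ for $r\le L$. The factor $1/n$ cancels in $C_r^M$.

Conversely, put $Q_r=\frac1nB_r^\top B_r$. Then $Q_1=\operatorname{diag}(C_0^I)$. Suppose $Q_r$ is known, where $1\le r\le L$. Then so is $K_r=Q_rC_r^A=\frac1nB_r^\top AB_{r+1}$. Since $ua\in S_{r+1}$ implies $u\in S_r$, equation (1) gives
$$Q_{r+1}[ua,va']=\delta_{aa'}K_r[u,va'].$$
The vector $Ab_u=\sum_ab_{ua}$ lies in the span of $B_{r+1}$, so
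$$AB_r=B_{r+1}Q_{r+1}^{-1}K_r^\top.$$
The projection $P_a$ fixes the columns of $B_{r+1}$ whose words end in $a$ and annihilates the others.

We can thus compute the coordinates of every $b_w$ with $|w|\le L+1$. By the first identity in (3), $Q_r$ then gives the densities of length $2r-1$, and $Q_rC_r^I$ gives those of length $2r$.

On an arbitrary instance, run one conversion and then the other, with a polynomial clock. If the instance is not recovered, it has no preimage, and we output a fixed negative instance. Otherwise it has the same preimages as its conversion. ∎

### A.2 Building Graphs from Stars

Let $\Pi$ be a finite set of labels and let $\Delta\ge1$. A *star* is a pair $(\phi,\nu)$ of a label and a multiset of at most $\Delta$ labels. In a labeled graph, the star of a vertex consists of its label and the labels of its neighbors. A probability distribution $z$ on stars is *symmetric* if
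$$\sum_\nu z(\phi,\nu)\,\nu[\psi]=\sum_\nu z(\psi,\nu)\,\nu[\phi]\qquad\text{for all }\phi,\psi\in\Pi.$$
The star distribution of a labeled graph is symmetric, by counting edges.

**Lemma A.1.** *A symmetric distribution with common denominator $N$ is the star distribution of a labeled graph of order $2N\Delta$.*

*Proof.* Take $Nz(\phi,\nu)$ left vertices and equally many right vertices for each star. Give each of them $\nu[\psi]$ half-edges asking for label $\psi$. By symmetry, these can be paired into a bipartite multigraph with the required stars.

Replace every vertex $v$ by copies $(v,i)$ with $i\in\mathbb Z_\Delta$. Replace $r$ parallel edges from a left vertex $u$ to a right vertex $v$ by the edges $(u,i)(v,i+j)$ with $0\le j<r$. Since $r\le\Delta$, the result is simple, and the stars are unchanged. ∎

A multiset $\nu$ of colors *fits* a color $a$ if
$$a|_{r+1}=\big(a|_r,\{\!\{c|_r\mid c\in\nu\}\!\}\big)\qquad\text{for }0\le r<h.$$
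By induction on $r$, a labeling of a graph by colors equals $\chi^{(h)}$ exactly when the neighbor labels of each vertex fit its label. Below, $\Delta\ge1$ bounds the degrees specified by $\Sigma$.

**Proposition A.2.** *$\mathrm{Walks}(h,t)$ is in P for $t\le2$ and in NP for $t=3$. In these cases, positive instances have preimages of singly exponential order.*

*Proof.* Use stars $(a,\nu)$ over $\Sigma$ in which $\nu$ fits $a$. By Lemma A.1, a table of length three has a preimage exactly when some symmetric distribution satisfies
$$\rho(a)=\sum_\nu z(a,\nu),\quad \rho(ca)=\sum_\nu z(a,\nu)\nu[c],\quad \rho(cac')=\sum_\nu z(a,\nu)\nu[c]\nu[c'].$$
Shorter tables omit the corresponding equations. There are polynomially many equations, with coefficients of polynomial length. A basic feasible solution is therefore a rational certificate of polynomial length, and Lemma A.1 gives the order bound.

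For $t\le2$, only the mean of $\nu$ at each color matters. Partition $\Sigma$ according to $c|_{h-1}$. Either no multiset fits $a$, or the fitting ones are all nonnegative integer vectors with certain prescribed sums on the parts. Their convex hull is the product of simplices defined by the same sums. The problem is thus a linear program of polynomial size. ∎

**Proposition A.3.** *$\mathrm{Walks}(h,t)$ is in EXPTIME, and positive instances of $\ell$ bits have preimages of order $2^{2^{\ell^{O(1)}}}$. For $t\ge2$, one can also decide in exponential time whether some preimage contains a given color of height $h+1$.*

*Proof.* Let $d$ be the number of words of length $1,\dots,t$ over $\Sigma$, and put $M=\Delta^t$. A *profile of color $a$* is a word-indexed vector $\phi\in\{0,\dots,M\}^d$ with $\phi[a]=1$ that vanishes on words not ending in $a$. Take profiles as labels.

A star $(\phi,\nu)$, with $\phi$ of color $a$, is *legal* if the colors of $\nu$ fit $a$ and
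$$\phi[wa]=\sum_\psi\nu[\psi]\,\psi[w]\qquad\text{for }1\le|w|<t.$$
Consider the linear program asking for a symmetric distribution $z$ on legal stars with $\sum z(\phi,\nu)\phi=\rho$.

A preimage gives a solution through the profiles $\phi_v[w]=b_w[v]$. Conversely, Lemma A.1 turns a rational solution into a labeled graph. Its colors are correct because they fit. Its labels are the true profiles by (1) and induction on $|w|$. Hence it is a preimage.

There are exponentially many profiles, but $\Delta$ is binary, so we must still reduce the number of stars. For fixed $\phi$, legality depends only on $\sum_\psi\nu[\psi]\psi$. Suppose the support of a legal $\nu$ has more than $k_0=d\log_2(\Delta M+1)$ elements. Its subset sums lie in $\{0,\dots,\Delta M\}^d$, so two distinct subsets $J,J'$ have the same sum. Then both $\nu\pm(\mathbf 1_J-\mathbf 1_{J'})$ are legal, and $\nu$ is their midpoint.

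Thus the extreme points of the convex hull of the legal $\nu$ have support at most $k_0$. Replacing each $\nu$ by a convex combination of extreme points preserves all constraints and the weight of every profile.

The restricted program has size $2^{\ell^{O(1)}}$ and can be solved in exponential time. By Cramer's rule, a basic solution has a doubly exponential common denominator, which gives the order bound.

For $t\ge2$, a profile determines the color of height $h+1$. For the last claim, maximize the total weight of the profiles that give the required color. ∎

Together with Lemma 3.1, these propositions prove Theorem 4.1(a) and the membership claims of Theorems 4.2 and 4.3.

## Appendix B. Masked Tiles and Colored Walks

### B.1 Distribution of Views

*Proof of Lemma 3.2.* For fixed $\omega$, a view depends on at most $12+\binom{30}2=447$ free wires. By polynomial interpolation, any $900$ free wires are independent and uniform. After conditioning on $s_p$, this remains true outside block $p$. We may therefore take $\theta$ uniform among all transcripts of $\omega$, conditioned in (b) on the shares of $Y_p$.

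For (a), fix two views that agree on common wires. They fix at most four shares, so every variable keeps an unfixed share. Hence the number of ways to complete the shares to a sharing of $\omega$ does not depend on the views.

Fix such a completion and an equation. The fixed flow bits are those at two or fewer terms, whose conditions already hold. The remaining $r\ge29$ terms span a complete graph, with a prescribed parity of flow bits at each vertex. These parities sum to zero, because $\omega$ satisfies the equation. The incidence matrix of a connected graph on $r$ vertices has rank $r-1$ over $\mathbb F_2$, so there are exactly $2^{\binom r2-r+1}$ completions.

All consistent pairs of views therefore extend to equally many transcripts. The same count proves (b), since at most two shares outside $Y_p$ are fixed. ∎

In particular, each hub has $q^5/|\Gamma_i|\ge2$ core neighbors, independently of its view.

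### B.2 Colors and the Automaton

The *roles* in $G(X)$ are core of type $j$, filler of type $j$, and $u_k(j,i,\gamma)$ for $0\le k\le h$.

**Lemma B.1.** *The color of a vertex of $G(X)$ depends only on its role, and is computable in polynomial time from $\mathcal T$ alone. The colors $c_j$ of the cores and $c_{j,i,\gamma}$ of the hubs each belong to only one role.*

*Proof.* We show by induction on $r\le h$ that $\chi^{(r)}$ depends only on the role, and that on $u_k(j,i,\gamma)$ it is independent of $\gamma$ when $k+r<h$. The case $r=0$ is trivial. Suppose the claim holds for some $r<h$.

A core has fixed numbers of core and filler neighbors of each type. It also has one hub neighbor per window, on which $\chi^{(r)}$ is independent of the view. For any other vertex, the role fixes the number of neighbors of each role. So $\chi^{(r+1)}$ depends only on the role.

If $k+r+1<h$, the neighbors of $u_k$ are one vertex $u_{k+1}$, and either $u_{k-1}$ or $q^5/|\Gamma_i|$ cores of type $j$. On $u_k$ and on all these neighbors, $\chi^{(r)}$ is independent of $\gamma$. This completes the induction, which also computes the colors without using $X$.

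A color determines the degree of a vertex and the set of degrees within distance $h-1$. All degrees other than marks are at most $q^5$. So cores are recognized by their degrees, and so are hubs when $h=1$. For $h\ge2$, the mark $D_{j,i,\gamma}$ is within distance $h-1$ only from the roles $u_k(j,i,\gamma)$. Among these, only the hub has degree in $[3,q^5]$. ∎

*Proof of Theorem 3.3(i).* Each element of $X$ contributes the same polynomial number $n_0$ of vertices, and all degrees are polynomial.

Let $f_{j,i,\gamma}$ be the indicator of the cores of type $j$ with view $\gamma$ on window $i$. Call these vectors, together with the indicators of the non-core roles, *generators*. There are polynomially many. Each is supported on one role, so every $P_a$ fixes or annihilates it. Their means do not depend on $X$. For any fixed $i$, the sum $\sum_\gamma f_{j,i,\gamma}$ indicates all cores of type $j$, so $\mathbf 1$ is a fixed sum of generators.

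We claim that $A$ maps each generator to a combination of generators, with coefficients computable from $\mathcal T$ alone. The indicator of $u_0(j,i,\gamma)$ maps to $f_{j,i,\gamma}$ plus the indicator of $u_1(j,i,\gamma)$. The other non-core indicators map to fixed combinations of role indicators. The vector $Af_{j,i,\gamma}$ can be nonzero in only three places.

- On fillers of type $j$, it equals $q^5/|\Gamma_i|$.
- On hubs $u_0(j,i',\gamma')$, it equals $q^5\Pr[\theta|_i=\gamma,\ \theta|_{i'}=\gamma']$. By Lemma 3.2(a), this is computable and independent of the tile.
- At a core $v=(x,j-p,s)$, it equals
$$q^4\Pr\big[\theta(\omega_{\sigma_px},s')|_i=\gamma\ \big|\ s'_{-p}=s_p\big].$$

In the last case, let $e\le2$ be the number of shares of $Y_{-p}$ in window $i$. Every assignment to these shares extends to $|\Gamma_i|/2^e$ views. By Lemma 3.2(b), the value is $q^42^e/|\Gamma_i|$ if the corresponding $e$ shares of $Y_p$ at $v$ agree with $\gamma$, and zero otherwise. This condition involves at most two shares of $v$. Its indicator is therefore a fixed sum of generators $f_{j-p,i',\gamma'}$ for a two-share window $i'$. This proves the claim.

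By (1), every $b_w$ lies in the span of the generators, which bounds all layer widths. The coefficients and means above form a weighted automaton computing $\rho_{G(X)}$. They are defined from $\mathcal T$ even if no arrangement exists. Call the resulting series $\rho_{\mathcal T}$. ∎

### B.3 Extracting an Arrangement

*Proof of Theorem 3.3(ii) and (iii).* By Lemma B.1 and the construction, every $G(X)$ satisfies the following conditions.

1. The colors $c_j$ and $c_{j,i,\gamma}$ are pairwise distinct, and $c_0$ occurs.
2. Every vertex of color $c_j$ has exactly $q^4$ neighbors of each color $c_{j'}$ with $j'\ne j$. For every window $i$, it has exactly one neighbor with color in $\{c_{j,i,\gamma}\mid\gamma\in\Gamma_i\}$.
3. No walk has colors $c_{j,i,\gamma}\,c_j\,c_{j,i',\gamma'}$ with $\gamma,\gamma'$ disagreeing on a wire.
4. No walk has colors $c_{j,i,\gamma}\,c_j\,c_{j+p}\,c_{j+p,i',\gamma'}$ with a share of $Y_p$ in $\gamma$ differing from the corresponding share of $Y_{-p}$ in $\gamma'$.

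Conditions 1–3 can be checked from the table of length three, and condition 4 from the table of length four. For condition 2, note that all vertices of color $a$ have exactly $k$ neighbors with colors in a set $Z$ if and only if
$$\sum_{c,c'\in Z}\rho(cac')-2k\sum_{c\in Z}\rho(ca)+k^2\rho(a)=0.$$
Indeed, the left side is $1/n$ times the sum of the squared deviations from $k$.

Perform these checks on $\rho_{\mathcal T}$. If one fails, then $\mathcal T$ has no arrangement. In that case replace $\rho_{\mathcal T}$ by the zero series, for which all three assertions of the theorem are vacuous.

Otherwise, let $H$ agree with $\rho_{\mathcal T}$ up to length three. By condition 2, each vertex of color $c_j$ selects one view per window, and this selection is read from its color of height $h+1$. By condition 3, the views merge into a transcript, which decodes to a tile. Such a vertex exists by condition 1. This proves (iii).

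Suppose $H$ also agrees at length four. The edges between colors $c_j$ and $c_{j+p}$ form a $q^4$-regular bipartite graph, which has a perfect matching. For $p=1,2$, combine these matchings over all $j$ into a permutation $\sigma_p$, and let $\sigma_{-p}$ be its inverse. By condition 4, matched vertices have equal shares, and hence equal labels, on the facing sides. This is an arrangement. ∎

## Appendix C. Lower Bounds

Tile sets described below by their labels are recognized by circuits of polynomial size. We convert them to tile systems as in Section 3.2, and use Lemma 3.1 to pass between tables and matrices.

### C.1 Doubling

*Proof of Theorem 4.1(b).* Let $N=2^k$. Take tiles $(i,r)$ for $0\le i\le N$ and $r\in\mathbb Z_3$, with west label $(i,r)$ and east label $(i,r+1)$. For $i<N$, assign vertical labels as follows.

- The tiles $(i,1)$ and $(i,2)$ have south label $(i,0)$ and north label $(i,1)$.
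- The tile $(i+1,0)$ has south label $(i,1)$ and north label $(i,0)$.

The three remaining tiles have one fresh label on both vertical sides.

In a multiset of tiles, the horizontal labels balance exactly when the three tiles of each level $i$ have a common multiplicity $\mu_i$. The vertical labels then balance exactly when $\mu_{i+1}=2\mu_i$ for all $i<N$. So arrangements exist, and each has at least $2^N$ elements and uses all $3(N+1)$ tiles. Take $G_k=G(X)$ for any arrangement $X$, and apply Theorem 3.3. ∎

### C.2 Computation Tables

*Hardness in Theorem 4.2.* For $t=3$, take a tile system whose labels are forced to zero and whose other variables evaluate a given circuit, with the output forced to one. If the circuit is satisfiable, a single tile forms an arrangement, so the table of $\rho_{\mathcal T}$ has a preimage. The converse is Theorem 3.3(iii).

For $t\ge4$, it suffices by Theorem 3.3 to show that the existence of an arrangement is EXPTIME-hard. Fix a deterministic one-tape exponential-time machine and an input. Choose an exponential $N$ so that the machine runs on a cyclic tape of $N$ cells and, by time $N-1$, has halted on cell $0$. The content $\xi(i,j)$ of cell $i$ at time $j$, including any head state, obeys a local rule
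$$\xi(i,j+1)=\delta\big(\xi(i-1,j),\xi(i,j),\xi(i+1,j)\big).$$

A tile is a position $(i,j)\in\mathbb Z_N^2$ with three cell contents $l,c,r$. Its labels are
$$\text{west }(i,j,l,c),\quad\text{east }(i+1,j,c,r),\quad\text{south }(i,j,c),\quad\text{north }(i,j+1,\delta(l,c,r)).$$
In row $N-1$, the north label is instead $(i,0,\xi(i,0))$. At position $(0,N-1)$, we require $c$ to be accepting.

An accepting run gives an arrangement on $\mathbb Z_N^2$. Conversely, take any arrangement. Every position occurs, because $\sigma_1$ and $\sigma_2$ shift the two coordinates. The tiles of row $0$ have the correct $c$, by their southern neighbors. If all tiles of row $j<N-1$ have the correct $c$, their horizontal neighbors force the correct $l$ and $r$. Then all tiles of row $j+1$ have the correct $c$. Hence the machine accepts. ∎

*Lower bounds in Theorem 4.3.* For both the computation system and the doubling system, we can compute a tile $\omega^*$ that occurs in every arrangement. Take the correct tile at position $(0,0)$ in the first case, and the tile $(0,0)$ in the second.

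Add a *blank* tile with one new label on all four sides. It forms an arrangement by itself. Let $G$ be the corresponding encoding graph, which has order $n_0$ and is constructible in polynomial time. Fix a seed $s$. Let $a^*$ be the color of height $h+1$ that a core of type $0$ with transcript $\theta(\omega^*,s)$ would have. It is computable by Lemma B.1.

If the original system has an arrangement $X$, its encoding graph in the enlarged system contains $a^*$ and has all the walk densities of $G$.

Conversely, suppose $H$ contains $a^*$ and $\mathcal R_L(H)=\mathcal R_L(G)$. The arrangement extracted in Appendix B.3 contains $\omega^*$. Blank tiles match only blank tiles, so the remaining tiles form an arrangement of the original system. For the computation system, this proves EXPTIME-hardness. For the doubling system, it gives $|V(H)|\ge2^{2^k}$. ∎

### C.3 Prescribed Order

*Proof of Theorem 4.4.* With the order prescribed, one can guess and check a preimage in exponential time.

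For hardness, we use the NEXP-completeness of deciding whether a graph on $U=\{0,1\}^m$, with adjacency given by a circuit, is 3-colorable (Papadimitriou and Yannakakis, 1986). Theorem 3.3 controls the size of an arrangement only up to the factor $n_0$, so the tile system must tolerate this loss. We achieve this by conditioning, as in the rounding of linear programming hierarchies.

For a parameter $u\ge2$, identify $U^u$ with $\mathbb Z_N$, where $N=2^{mu}$. A tile is a quadruple $(i,j,\alpha,\beta)$ with $i,j\in U^u$. Here $\alpha$ and $\beta$ are proper 3-colorings of the subgraphs induced by the entries of $i$ and of $j$, and they agree on common vertices. The labels are
$$\text{west }(i,j,\beta),\quad\text{east }(i+1,j,\beta),\quad\text{south }(i,j,\alpha),\quad\text{north }(i,j+1,\alpha).$$
The number $n_0$ is polynomial in $u$ and the circuit size. By trying successive values, we find a logarithmic $u$ with $2^{u-2}\ge n_0$. Prescribe the table of $\rho_{\mathcal T}$ and the order $n_0N^2$.

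A proper 3-coloring gives an arrangement of size $N^2$, and hence a preimage of this order.

Conversely, such a preimage gives an arrangement of size at most $n_0N^2$. The permutations shift positions, so all positions occur the same number $k\le n_0$ of times. The multiset of colorings $\alpha$ at position $(i,j)$ depends only on $i$, and the multiset of colorings $\beta$ only on $j$.

If a set $S$ lies in both $i$ and $j$, these two multisets have equal restrictions to $S$. Thus every $S\subseteq U$ with $|S|\le u$ receives a well-defined multiset $M_S$ of $k$ proper colorings, and these multisets are compatible under restriction.

Start with $S=\emptyset$ and the empty coloring $\pi$. Suppose that for some vertex $v$, the multiset $M_{S\cup\{v\}}$ contains different extensions of $\pi$. Add $v$ to $S$ and replace $\pi$ by a least frequent one of these extensions. This at least halves its multiplicity, so the process stops with $|S|\le\log_2k\le u-2$.

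Every vertex $v$ now has a unique color $\pi^*(v)$ extending $\pi$ in $M_{S\cup\{v\}}$. For an edge $vv'$, the multiset $M_{S\cup\{v,v'\}}$ contains an extension of $\pi$. That extension is proper and agrees with $\pi^*$ on $v$ and $v'$. Hence $\pi^*$ is a proper 3-coloring. This proves the first assertion.

For the second, take $h=1$, so that colors are degrees. Let $\rho$ be a table of length four over $\Sigma$, with prescribed order $n$. For $1\le r\le4$ and $e\in\mathbb N^r$, let $F_e$ be a path on $r$ vertices with $e_i$ leaves attached to its $i$-th vertex. Its diameter is at most five. Mapping the spine first gives, as in Černý (2025),
$$\hom(F_e,H)=|V(H)|\sum_{|w|=r}\rho_H(w)\prod_{i=1}^r w_i^{e_i}.\tag{4}$$

For all $e$ with entries at most $2|\Sigma|$, prescribe the value that (4) takes for $n$ and $\rho$. Output a fixed negative instance if $\sum_a\rho(a)\ne1$ or some value is not a nonnegative integer. The resulting instance has polynomial size, and every preimage of order $n$ satisfies it.

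Let $H$ satisfy it. The constraints with $r=1$ give $|V(H)|=n$ and
$$\sum_{v\in V(H)}\ \prod_{a\in\Sigma}(\deg v-a)^2=0.$$
So all degrees of $H$ lie in $\Sigma$. For each $r$, the constraints with all $e_i<|\Sigma|$ form a linear system whose matrix is a tensor power of an invertible Vandermonde matrix. Hence $\rho_H=\rho$ up to length four. This proves NEXP-hardness, and membership in NEXP is due to Böker et al. (2024). ∎
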